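# LAGRANGE MULTIPLIERS AND GRAPH COLORING

Claude

*Autonomous unpublished manuscript*

### The Cost of Assuming Slater's Interpolation Hypothesis for Some Pairs Only

## 1. Introduction

This paper starts from a reservation that Slater [1] had about his own multiplier theorem. That theorem concerns continuous functions $f_1,\dots,f_k$ and $g_1,\dots,g_{m-k}$ on the non-negative orthant, and it has three hypotheses.

1° Wherever all the $f_i$ are non-negative, at least one $g_j$ is non-negative.

2° The $f_i$ are all positive at some point.

3° An interpolation property holds. For continuous functions it amounts to the quasi-convexity of every non-negative combination of the $-f_i$ and the $g_j$.

The conclusion is that $\sum u_if_i\le\sum v_jg_j$ everywhere, for some $u\ge0$ and some probability vector $v$. Slater wanted hypotheses that only compare the constraints with the objectives. He counted it against 3° that it also binds the constraints to one another.

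Write $H=(h_1,\dots,h_m)=(-f,g)$. By separation, 3° says that for each $y$ on a segment $[x,x']$ there is a $\theta\in[0,1]$ with $H(y)\le\theta H(x)+(1-\theta)H(x')$. This is the natural quasi-convexity of Tanaka [1]; see Kuroiwa [1]. Each coordinate confines $\theta$ to an interval, and finitely many intervals that meet pairwise have a common point. So 3° consists of one condition for each pair of functions.

Suppose that some pairs are exempted, while every single $h_i$ stays quasi-convex. The exempt pairs are the edges of a graph $\Gamma$. Can any pair be exempted without loss? If not, how much of the theorem survives?

We show that no pair can be exempted, even for infinitely differentiable functions. The loss is measured by three invariants of $\Gamma$. In each case we take the worst system, over all numbers of variables.

- The number of multiplier vectors needed to prove that $H(x)<0$ has no solution is **exactly the chromatic number** of $\Gamma$.
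- For non-negative functions, the ratio between $\inf_x\max_i h_i$ and the best bound from a single multiplier vector is **exactly the clique number** of $\Gamma$.
- If the multipliers may be positive semidefinite matrices, the order needed lies **between a minimum rank and the orthogonal rank** of $\Gamma$. We do not determine it when these two differ. For some graphs it is exactly $\log_2m$, although $m^c$ multiplier vectors are needed, with $c>0$ an absolute constant.

The closest earlier work that we know is of two kinds. The first seeks hypotheses that give one multiplier vector. Jeyakumar, Oettli and Natividad [1] prove a theorem of the alternative when all non-negative combinations are quasi-convex, and Ruiz Galán [1] gives an optimal convexity hypothesis on the whole family. The second is surrogate duality. Luenberger [1] treats a quasi-convex objective with convex constraints, which is an instance of a star $\Gamma$. Greenberg and Pierskalla [1] and Glover [1] use several aggregated inequalities at once, and Müller and others [1] show by example that two can be much better than one. We know of no earlier result that relates the number of aggregations, or the duality gap, to a graph of pairwise hypotheses.

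Section 2 constructs the examples and proves a multiplier theorem valid for every $\Gamma$. Section 3 derives the three statements above and returns to Slater's question.

## 2. The Main Theorems

Let $\Gamma$ be a graph on $V=\{1,\dots,m\}$. We call $i$ and $j$ *linked*, and write $i\sim j$, if $i=j$ or $ij$ is not an edge of $\Gamma$. For $A\subset V$, let $N[A]$ be the set of indices linked to some member of $A$. Inequalities between vectors hold in every coordinate, and $z^-=\max(-z,0)$.

**Definition.** A *$\Gamma$-system* on a non-empty convex set $D\subset\mathbb R^n$ is a continuous map $H=(h_1,\dots,h_m)$ such that $ah_i+bh_j$ is quasi-convex whenever $i\sim j$ and $a,b\ge0$. It is *inconsistent* if no $x\in D$ has $H(x)<0$.

**Definition.** A *certificate of order $d$* for $H$ consists of real positive semidefinite $d\times d$ matrices $P_1,\dots,P_m$ with sum $I$, such that $\sum h_i(x)P_i$ is negative definite for no $x\in D$.

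A certificate proves inconsistency. A *diagonal* certificate of order $d$ is the same thing as $d$ probability vectors $v^1,\dots,v^d$ with $\max_a v^a\cdot H(x)\ge0$ for all $x$. One of order $m$ always exists for an inconsistent system. Slater's conclusion gives one of order 1.

We write $\omega(\Gamma)$ and $\chi(\Gamma)$ for the clique and chromatic numbers. The orthogonal rank $\xi(\Gamma)$ is the least $d$ for which there are unit vectors $p_i\in\mathbb R^d$ with $p_i\perp p_j$ on every edge $ij$; such representations come from Lovász [1]. Finally, $\operatorname{mr}(\Gamma)$ is the least rank of a real $m\times m$ matrix with non-zero diagonal entries whose $(i,j)$ and $(j,i)$ entries vanish on every edge. This is the parameter of Haemers [1] for the complement of $\Gamma$. One has
$$\omega(\Gamma)\le\operatorname{mr}(\Gamma)\le\xi(\Gamma)\le\chi(\Gamma).$$

**Theorem 1.** Let $\Gamma$ be any graph with $m\ge2$ vertices.

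*Assertion:* There is a $C^\infty$ $\Gamma$-system on the orthant of $\mathbb R^{m-1}$ such that

(i) $\max_i h_i(x)>0$ for every $x$;

(ii) for each $i$ there is a point at which all $h_j$ with $j\ne i$ are negative;

(iii) there is no diagonal certificate of order less than $\chi(\Gamma)$.

On an orthant of some finite dimension there is a $C^\infty$ $\Gamma$-system that satisfies (i)–(iii) and has no certificate of any kind of order less than $\operatorname{mr}(\Gamma)$.

**Theorem 2.** Let $H$ be an inconsistent $\Gamma$-system on $D$.

*Assertion:* There is a vector $\lambda\ge0$ with the following property. For every $x\in D$ there is a non-empty set $A$ of indices $i$, each with $\lambda_i>0$ and $h_i(x)\ge0$, such that
$$\sum_{i\in A}\lambda_ih_i(x)\ \ge\ \sum_{j\in N[A]}\lambda_j\,h_j(x)^-. \tag{1}$$

Some comments come before the proofs.

Properties (i) and (ii) give Slater's 1° and 2°, however the functions are divided into a non-empty set of constraints and a non-empty set of objectives. The failure in Theorem 1 is therefore due to the exempt pairs alone.

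If $\Gamma$ has no edges, (1) gives $\lambda\cdot H\ge0$. If $\Gamma$ is complete, it says only that some $h_i(x)\ge0$. In between, one vector $\lambda$ still serves for all $x$, but positive terms are weighed only against negative terms linked to them. Theorem 2 assumes neither differentiability nor compactness.

The proof of Theorem 1 produces, for each $i$, a point where $h_i$ alone is positive and the functions not linked to it are very negative. No multiplier vector can serve both ends of an edge. The difficulty is to fit all these points into one system. We add them one at a time, each along a new variable.

For the induction we need a quantitative form of quasi-convexity. Following Avriel [1], for $r>0$ we call $F$ *$r$-convex* if $e^{rF}$ is convex. This implies quasi-convexity. It is preserved by increasing $r$, by adding constants and by taking suprema. A $C^2$ function is $r$-convex exactly when
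$$F''+rF'^2\ge0, \tag{2}$$
where primes denote derivatives along an arbitrary segment traversed at unit speed.

The first lemma is an instance of a principle of Debreu and Koopmans [1]: curvature in one variable can compensate for non-convexity in another.

**Lemma 1.** Let $F(x)$ be $r$-convex.

*Assertion:* $F(x)-\frac1{2r}\log(1+t)$ is $2r$-convex in $(x,t)$ for $t\ge0$.

*Proof.* We must show that $(e^{rF(x)})^2/(1+t)$ is convex. This holds because $y^2/(1+t)$ is jointly convex, and is non-decreasing in $y\ge0$. q.e.d.

**Lemma 2.** Let $F$ and $U$ be $C^2$ functions on a convex set, and let $L,\rho,a>0$. Suppose that on every segment
$$|F'|\le L,\qquad F''\ge-\rho F'^2,\qquad U''\ge a,\qquad U''\ge2\rho L|U'|.$$

*Assertion:* For every $\theta\in[0,1]$, the function $G=\theta U+(1-\theta)F$ is $r$-convex with $r=\max(8\rho,\ 2\rho^2L^2/a)$.

*Proof.* Put $\beta=(1-\theta)|F'|$, so that $G''\ge\theta U''-\rho\beta|F'|$. If $\beta\le2\theta|U'|$, then $G''\ge0$.

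Otherwise $|G'|\ge\beta/2$. For $\theta\le\frac12$ we have $|F'|\le2\beta$, and hence $G''\ge-2\rho\beta^2\ge-8\rho G'^2$. For $\theta\ge\frac12$ we have
$$G''\ge\frac a2-2\rho L|G'|\ge-\frac{2\rho^2L^2}{a}\,G'^2.$$
So (2) holds in every case. q.e.d.

**Notation.** A *box* is a product of intervals $[0,T_a]$; the empty product is a point. A $C^\infty$ map $H$ on a box is *admissible* if $\max_jh_j>0$ everywhere and there is one $r$ such that every convex combination of two linked components is $r$-convex. An admissible map is an inconsistent $\Gamma$-system. A point $y$ is an *$(i,M)$-point* if
$$h_i(y)>0,\qquad h_j(y)<0\ \ (j\ne i),\qquad h_l(y)\le-Mh_i(y)\ \ (l\not\sim i).$$

**Lemma 3.** Let $H$ be admissible on a box $B$, let $i\in V$, and let $M>0$.

*Assertion:* For some $T>0$ there is an admissible $\tilde H$ on $Q=B\times[0,T]$ with $\tilde H(x,0)=H(x)$, which has an $(i,M)$-point $(0,t)$ with $t<T$.

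*Proof.* As $t$ grows, $h_i$ will be raised until it is positive throughout. The other functions will be lowered until they all coincide. Those not linked to $i$ can then be lowered further.

*The constants.* Let $r$ be as in the definition of admissibility, and put $\eta=1/(2r)$. Choose $C\ge\gamma>0$ such that $|h_j|\le C$ for all $j$ and $\max_jh_j\ge\gamma$ on $B$. Choose $\delta,\kappa,S>0$ with
$$\eta\log(1+2\delta)<\gamma,\qquad \kappa|x|^2\le\delta\ \text{ on }B,\qquad \eta\log(1+S)=2C+3.$$
Then $2\delta<S$. Put $T=S+3$ and
$$\bar h_j(x,t)=h_j(x)-\eta\log(1+t).$$
Let $L$ be a common Lipschitz constant of the $\bar h_j$ on $Q$. By Lemma 1, every convex combination of a linked pair $\bar h_j,\bar h_l$ satisfies the conditions on $F$ in Lemma 2, with $\rho=2r$.

*Two very convex functions.* For a large $K$, put
$$p=\kappa|x|^2-t,\qquad q=\kappa|x|^2+t,$$
$$\Phi=-C-2+e^{K(p-\delta)},\qquad W=-C-2+e^{K(q-\delta)}.$$
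Let $w$ be $p$ or $q$. If a unit direction has a non-zero $x$-component, then $w''>0$ along it. If it has none, then $w'=\pm1$. By compactness, $w'^2+w''\ge a_1$ on $Q$ for some $a_1>0$ that does not depend on $K$. The corresponding function $U=\Phi$ or $U=W$ satisfies
$$U''\ge Ke^{K(w-\delta)}\big((K-1)w'^2+a_1\big),\qquad |U'|=Ke^{K(w-\delta)}|w'|.$$
Fix $K$ so large that $(K-1)a_1\ge\rho^2L^2$ and $e^{K\delta}>C+2$. Then $\Phi$ and $W$ satisfy the conditions on $U$ in Lemma 2, with a common $a>0$. So does every convex combination of them. Moreover
$$-C-2<\Phi\le-C-1,\qquad W(x,0)\le-C-1,\qquad W>0\ \text{ for }t\ge2\delta. \tag{3}$$

*The extension.* Take a convex $C^\infty$ function $\nu$ on $\mathbb R$ with $\nu(s)=|s|$ for $|s|\ge1$, and define the smoothed maximum
$$\sigma(y,z)=\tfrac12\big(y+z+\nu(y-z)\big).$$
Then $\sigma(y,z)\ge\max(y,z)$, with equality when $|y-z|\ge1$. Being convex, $\sigma$ is the supremum of its tangent planes. Each of these has the form $\theta y+(1-\theta)z+\text{const}$ with $\theta\in[0,1]$.

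Take also a non-increasing $C^\infty$ function $\psi$ that vanishes on $[-S-1,\infty)$ and has $\psi(-S-2)=1$. With a constant $E>0$ still to be chosen, define
$$\begin{aligned}
\tilde h_i&=\sigma(\bar h_i,W),\\
\tilde h_j&=\sigma(\bar h_j,\Phi) &&(j\sim i,\ j\ne i),\\
\tilde h_l&=\sigma(\bar h_l,\Phi)-E\,\psi(p) &&(l\not\sim i).
\end{aligned}$$

By (3), $\tilde H(x,0)=H(x)$. For $t\le2\delta$ we have $\psi(p)=0$, and so $\max_j\tilde h_j\ge\max_j\bar h_j>0$. For $t\ge2\delta$ we have $\tilde h_i\ge W>0$.

On $Q_2=\{p<-S\}$ we have $t>S$, and hence $\bar h_j<-C-3<\Phi-1$. Therefore
$$\sigma(\bar h_j,\Phi)=\Phi\quad\text{on }Q_2,\text{ for every }j. \tag{4}$$
The point $y=(0,S+2)$ lies in $Q_2$, and $\psi(p)=1$ there. The positive number $\tilde h_i(y)$ does not depend on $E$. Taking $E=M\tilde h_i(y)$ makes $y$ an $(i,M)$-point.

*The linked pairs.* Let $G$ be a convex combination of $\tilde h_j$ and $\tilde h_l$, where $j\sim l$. Write $G=G_0-E'\psi(p)$, with $0\le E'\le E$, where $G_0$ collects the terms in $\sigma$.

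Replace each $\sigma$ by its tangent planes. This exhibits $G_0$ as a supremum of functions $\theta U+(1-\theta)F+\text{const}$, where $U$ is a convex combination of $\Phi,W$ and $F$ is a convex combination of $\bar h_j,\bar h_l$. By Lemma 2, $G_0$ is $r_1$-convex, with $r_1$ independent of the pair and of the weights.

If the pair contains $i$, then both of its members are linked to $i$, and $G=G_0$.

If it does not, then still $G=G_0$ on $Q_1=\{p>-S-1\}$. On $Q_2$, (4) gives $G=\varphi(p)$, where
$$\varphi(s)=-C-2+e^{K(s-\delta)}-E'\psi(s).$$
On the range of $p$, the derivative $\dot\varphi$ has a positive lower bound and $\ddot\varphi$ is bounded, uniformly in $E'\in[0,E]$. Hence, for one large $r_2$,
$$G''+r_2G'^2=\dot\varphi\,p''+(\ddot\varphi+r_2\dot\varphi^2)\,p'^2\ge0\quad\text{on }Q_2.$$
The sets $Q_1$ and $Q_2$ are relatively open and cover $Q$. So (2) holds on $Q$ with the constant $\max(r_1,r_2)$. q.e.d.

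**Proof of Theorem 1.** Begin with the one-point box and the values $h_1=1$ and $h_j=-2$ for $j\ne1$. This map is admissible, and its point is a $(1,2)$-point. Apply Lemma 3 with $M=2$ and $i=2,\dots,m$ in turn. We obtain an admissible map on a box $\prod[0,T_a]$ of dimension $m-1$, with an $(i,2)$-point $y^i$ for every $i$.

Compose it with the projective map
$$x\mapsto\Big(\frac{T_ax_a}{1+\sum_b x_b}\Big)_a .$$
This map sends the orthant onto $\{y\ge0:\sum y_a/T_a<1\}$, which lies in the box and contains every $y^i$. It sends segments to segments, so quasi-convexity is preserved. The result is a $C^\infty$ $\Gamma$-system on the orthant that satisfies (i) and (ii).

Let $v^1,\dots,v^d$ be a diagonal certificate. Give the vertex $i$ a color $a$ such that $v=v^a$ has $v\cdot H\ge0$ at the $(i,2)$-point. Only $h_i$ is non-negative there, so $v_i>0$. Also $v_i\ge2v_l$ for every $l\not\sim i$. If both ends of an edge $il$ had this color, we would get $v_i\ge2v_l\ge4v_i$, which is impossible. The coloring is therefore proper, and $d\ge\chi(\Gamma)$. This proves (iii).

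For the last statement, continue to apply Lemma 3, running through all pairs $(i,M)$ with $M$ a positive integer. Transfer each stage to an orthant as above. This gives a sequence of $\Gamma$-systems with increasing ranges, all satisfying (i)–(iii).

Fix $d$. The certificates of order $d$ for the successive systems form a decreasing sequence of compact sets. Suppose that none of these sets is empty. Then one certificate $(P_1,\dots,P_m)$ serves for all the systems.

Fix $i$ and put $R_i=\sum_{l\not\sim i}P_l$. At an $(i,M)$-point there is a unit vector $u$ with $\sum_jh_j\,u^{\mathsf T}P_ju\ge0$. The numbers $u^{\mathsf T}P_ju$ are non-negative and have sum 1. It follows that
$$u^{\mathsf T}P_iu>0,\qquad u^{\mathsf T}P_iu\ge M\,u^{\mathsf T}R_iu.$$
Since $M$ is arbitrary, no matrix $cR_i-P_i$ is positive semidefinite. Hence $\ker R_i\not\subset\ker P_i$.

Choose $u_i\in\ker R_i$ with $P_iu_i\ne0$. Then $P_lu_i=0$ for every $l\not\sim i$. The matrix with entries $u_i^{\mathsf T}P_lu_l$ has rank at most $d$, a positive diagonal, and zeros on the edges of $\Gamma$. So $d\ge\operatorname{mr}(\Gamma)$.

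Thus each of the finitely many orders $d<\operatorname{mr}(\Gamma)$ fails from some stage on, and a late enough stage is the required system. q.e.d.

We turn to Theorem 2.

**Notation.** Let $\Lambda$ be the set of vectors $\mu\ge0$ whose support lies in $\{i,j\}$ for some $i\sim j$. For a $\Gamma$-system, $\mu\cdot H$ is quasi-convex whenever $\mu\in\Lambda$. We say that $z\in\mathbb R^m$ *defeats* a non-zero vector $\lambda\ge0$ if $\lambda$ is a finite sum of vectors $\mu\in\Lambda$ with $\mu\cdot z<0$. We write $e_i$ for the unit coordinate vectors and $\mathbf 1$ for their sum.

If $z$ defeats $\lambda$, so does every $z'\le z$. Also, the pairs $(\lambda,z)$ in which $\lambda>0$ and $z$ defeats $\lambda$ form an open set. To decompose a nearby $\lambda'$, multiply the $i$-th coordinate of every summand by $\lambda_i'/\lambda_i$.

The next lemma is a relative of Slater's theorem that essential minimal points are strictly minimal. It needs only that the links connect $V$.

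**Lemma 4.** Let $H$ be a $\Gamma$-system on $D$, and suppose that the complement of $\Gamma$ is connected. Suppose that for each $j$ there is $x^j\in D$ with $h_l(x^j)<0$ for all $l\ne j$. Let $t\ge0$ be such that no $x\in D$ has $H(x)<t\mathbf 1$.

*Assertion:* If $H(x)\le t\mathbf 1$, then $H(x)=t\mathbf 1$.

*Proof.* Among the points with $H(x)\le t\mathbf 1$, choose one for which $J=\{l:h_l(x)<t\}$ is as large as possible. Then $J\ne V$. Suppose that $J$ is not empty, and choose linked indices $j\in J$ and $i\notin J$.

We have $h_j(x^j)\ge t>h_j(x)$ and $h_i(x^j)<t=h_i(x)$. So for some $b>0$ the function $h_i+bh_j$ has equal values at $x$ and $x^j$. Choose $y\in[x,x^j]$ with $h_j(x)<h_j(y)<t$. Quasi-convexity of $h_i+bh_j$ gives $h_i(y)<t$.

For $l\ne j$ we have $h_l(y)\le\max(h_l(x),h_l(x^j))$. This is at most $t$, and is less than $t$ if $l\in J$. So $y$ has a larger set $J$ than $x$, a contradiction. q.e.d.

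**Lemma 5.** Let $H$ be a $\Gamma$-system on $D$. Let $\Psi$ be a $C^1$ function on $\mathbb R^m$ with positive partial derivatives, and let $b=H(x^*)$ minimize $\Psi$ over $H(D)$.

*Assertion:* For no $x\in D$ does $H(x)-b$ defeat $\lambda=\nabla\Psi(b)$.

*Proof.* Suppose that $\lambda=\sum_a\mu^a$, with $\mu^a\in\Lambda$ and $\mu^a\cdot z<0$, where $z=H(x)-b$. Put
$$w(s)=H(x^*+s(x-x^*))-b,\qquad 0\le s\le1.$$
For a small $\varepsilon>0$, all the vectors $\mu^a\pm\varepsilon e_i$ with $i$ in the support of $\mu^a$ belong to $\Lambda$ and have negative product with $z$. Quasi-convexity gives $(\mu^a\pm\varepsilon e_i)\cdot w(s)\le0$, that is, $\mu^a\cdot w(s)\le-\varepsilon|w_i(s)|$.

Every $i$ lies in some support, so
$$\lambda\cdot w(s)\le-\varepsilon\max_i|w_i(s)|.$$
The path $w$ is continuous and runs from $0$ to $z\ne0$. It therefore takes non-zero values arbitrarily near $0$. At such a value, $\Psi(b+w(s))<\Psi(b)$, a contradiction. q.e.d.

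**Lemma 6.** Let $H$ be an inconsistent $\Gamma$-system on $D$.

*Assertion:* There is a non-zero $\lambda\ge0$ that is defeated by no value $H(x)$.

*Proof.* We use induction on $m$, for all convex sets at once. For $m=1$ take $\lambda=1$. If a proper subsystem is inconsistent, take its vector and fill in zeros. So assume that every proper subsystem has a solution.

*Case 1: the complement of $\Gamma$ is disconnected.* Split $V$ into non-empty sets $V_1,V_2$ with no links between them. The sets
$$O_a=\{x\in D:h_i(x)<0\text{ for all }i\in V_a\},\qquad a=1,2,$$
are non-empty, convex, disjoint, and relatively open in $D$. Separate them properly: there is an affine $\ell$ with $\ell\le0$ on $O_1$ and $\ell\ge0$ on $O_2$, not identically zero on their union.

Say $\ell(y)>0$ for some $y\in O_2$; the other case is symmetric. Then $\ell<0$ on $O_1$, because a short step from a zero of $\ell$ in $O_1$ toward $y$ would stay in $O_1$. The same argument now gives $\ell>0$ on $O_2$.

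Thus the subsystem $V_1$ is inconsistent on $D_1=D\cap\{\ell\ge0\}$, and $V_2$ is inconsistent on $D_2=D\cap\{\ell\le0\}$. Induction gives vectors $\lambda^1$ and $\lambda^2$. Every member of $\Lambda$ is supported in $V_1$ or in $V_2$. So a value $H(x)$ that defeated $\lambda^1+\lambda^2$ would defeat both $\lambda^1$ and $\lambda^2$. This is impossible, since $x\in D_1\cup D_2$.

*Case 2: the complement of $\Gamma$ is connected.* Choose points $x^j\in D$ and numbers $\alpha,\beta>0$ with
$$h_l(x^j)\le-2\alpha\ \ (l\ne j),\qquad h_j(x^j)\le\beta.$$
Put $c=\alpha/(\alpha+\beta)$. Let $\Delta$ be the compact set of probability vectors whose entries are all at least $c^{m-1}/m$.

Let $D'$ be the convex hull of a finite subset of $D$ that contains all the $x^j$. Put $t=\min_{D'}\max_ih_i\ge0$. For $\varepsilon>0$, let $b^\varepsilon$ minimize $\sum_i e^{y_i/\varepsilon}$ over $y\in H(D')$. Let $\lambda^\varepsilon$ be the gradient at $b^\varepsilon$, normalized to have sum 1.

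We have $\max_ib_i^\varepsilon\le t+\varepsilon\log m$. By compactness and Lemma 4, applied on $D'$, it follows that $b^\varepsilon\to t\mathbf 1$ as $\varepsilon\to0$. For small $\varepsilon$, therefore, the vector $z=H(x^j)-b^\varepsilon$ satisfies
$$z_l<-\alpha\ \ (l\ne j),\qquad z_j<\alpha+\beta.$$

Let $i\sim j$ with $i\ne j$, and suppose that $\lambda^\varepsilon_j\le c\lambda^\varepsilon_i$. Then $\lambda^\varepsilon_ie_i+\lambda^\varepsilon_je_j$ and all the remaining $\lambda^\varepsilon_le_l$ have negative product with $z$, contrary to Lemma 5. So $\lambda^\varepsilon_j>c\lambda^\varepsilon_i$ along every link. By connectedness, $\lambda^\varepsilon\in\Delta$.

Let $\lambda\in\Delta$ be a limit point of the $\lambda^\varepsilon$. By Lemma 5 and the openness noted above, $\lambda$ is not defeated by $H(x)-t\mathbf 1$ for any $x\in D'$. Hence it is not defeated by $H(x)$ either.

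We have shown that the closed sets $\{\lambda\in\Delta:H(x)\text{ does not defeat }\lambda\}$, for $x\in D$, have the finite intersection property. So they have a common point. q.e.d.

**Proof of Theorem 2.** We use the supply and demand theorem of Gale [1]. In a finite bipartite graph, non-negative demands on one side can be met from non-negative supplies on the other if the total demand of every set is at most the total supply of its neighbors.

Take $\lambda$ from Lemma 6 and put $z=H(x)$. Divide the support of $\lambda$ into $J^+$, where $z_i\ge0$, and $J^-$, where $z_j<0$. Suppose that (1) fails for every non-empty $A\subset J^+$.

For a small $\varepsilon>0$, the demands $\lambda_iz_i+\varepsilon$ on $J^+$ can then be met along links from the supplies $\lambda_j|z_j|$ on $J^-$. Let $\pi_{ij}$ be the amount sent from $j$ to $i$. For $\pi_{ij}>0$ put
$$\mu^{ij}=\pi_{ij}\Big(\frac{\lambda_i}{\lambda_iz_i+\varepsilon}\,e_i+\frac1{|z_j|}\,e_j\Big).$$
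These vectors lie in $\Lambda$ and have negative product with $z$. Their sum equals $\lambda$ on $J^+$ and is at most $\lambda$ on $J^-$. What remains of $\lambda$ is a non-negative combination of the $e_j$ with $j\in J^-$. So $z$ defeats $\lambda$, a contradiction. q.e.d.

## 3. Applications

**Theorem 3.** Let $H$ be an inconsistent $\Gamma$-system.

*Assertion:* $H$ has a certificate of order at most $\xi(\Gamma)$, and a diagonal certificate of order at most $\chi(\Gamma)$. As bounds for all $\Gamma$-systems, the second cannot be lowered, and the first cannot be lowered below $\operatorname{mr}(\Gamma)$.

*Proof.* Take $\lambda$ from Theorem 2, and unit vectors $p_i$ that are orthogonal on the edges of $\Gamma$. Work in the span of those $p_i$ with $\lambda_i>0$, and put $P_i=0$ for the other indices. On this span $R=\sum\lambda_ip_ip_i^{\mathsf T}$ is positive definite. The matrices
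$$P_i=\lambda_iR^{-1/2}p_ip_i^{\mathsf T}R^{-1/2}$$
have sum $I$, and $\sum h_i(x)P_i$ is congruent to $X=\sum\lambda_ih_i(x)\,p_ip_i^{\mathsf T}$.

Given $x$, take $A$ as in (1). Let $\Pi\ne0$ be the orthogonal projection onto the span of $\{p_i:i\in A\}$. The number $|\Pi p_j|^2$ lies in $[0,1]$. It equals 1 on $A$ and 0 outside $N[A]$. Hence
$$\operatorname{tr}(\Pi X)=\sum_j\lambda_jh_j(x)|\Pi p_j|^2\ \ge\ \sum_{i\in A}\lambda_ih_i(x)-\sum_{j\in N[A]}\lambda_jh_j(x)^-\ \ge\ 0.$$
So $X$ is not negative definite.

Given a proper coloring, let $p_i$ be the coordinate vector of the color of $i$. The $P_i$ are then diagonal. The lower bounds are Theorem 1, the case $m=1$ being trivial. q.e.d.

Next we ask what a single multiplier vector can still prove. For arbitrary non-negative functions, equal weights lose a factor of at most $m$. Under 3° nothing is lost.

**Theorem 4.** Let $H\ge0$ be a $\Gamma$-system on $D$.

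*Assertion:* There is a probability vector $v$ with
$$\inf_{x\in D}\max_ih_i(x)\ \le\ \omega(\Gamma)\,\inf_{x\in D}v\cdot H(x).$$
For no graph can the factor $\omega(\Gamma)$ be lowered.

*Proof.* We may assume that the left side is positive, and after scaling that it equals 1. Then $H-\mathbf 1$ is an inconsistent $\Gamma$-system. Take $\lambda$ for it from Theorem 2, and consider only indices in the support of $\lambda$.

We first find numbers $c_i>0$ such that
$$s_i:=\sum_{j\sim i}\lambda_j\min(c_i,c_j)=1\quad\text{for every }i.$$
Use progressive filling: raise all the $c_i$ together from 0, and stop raising $c_i$ when $s_i$ reaches 1. This happens by the time $c_i=1/\lambda_i$. Afterwards $s_i$ does not change, since every $c_j$ that is still rising is at least $c_i$.

Go through the indices in order of decreasing $c_i$, and select each one that is not linked to an index already selected. The selected set $J$ is a clique of $\Gamma$. Every $j$ is linked to some $i\in J$ with $c_i\ge c_j$. Therefore
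$$\sum_j\lambda_jc_j\le\sum_{i\in J}s_i\le\omega(\Gamma). \tag{5}$$

Given $x$, put $z=H(x)-\mathbf 1$. Take the set $A$ that Theorem 2 provides for $z$, and let $i\in A$ have the least $c_i$. Since $1+z_j\ge0$ for all $j$,
$$\begin{aligned}
\sum_j\lambda_jc_jh_j(x)&\ge\sum_{j\in N[A]}\lambda_j\min(c_i,c_j)(1+z_j)\\
&\ge s_i+c_i\Big(\sum_{j\in A}\lambda_jz_j-\sum_{j\in N[A]}\lambda_jz_j^-\Big)\ \ge\ 1.
\end{aligned}$$
By (5), the probability vector proportional to $(\lambda_jc_j)$ is as required.

For sharpness, let $J$ be a clique of size $\omega=\omega(\Gamma)$. Let $D$ be the simplex with barycentric coordinates $t_i$, $i\in J$. Put $h_i=\min(1,\omega t_i)$ for $i\in J$, and $h_j=0$ otherwise. No two distinct members of $J$ are linked, so this is a $\Gamma$-system. We have $\max_ih_i=1$ everywhere. But $v\cdot H=v_i$ at the $i$-th vertex of the simplex, and $v_i\le1/\omega$ for some $i\in J$. q.e.d.

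The two exact results have equally exact forms in a fixed number of variables.

**Corollary 1.** For $\Gamma$-systems in $n\ge1$ variables, the best factor in Theorem 4 is $\min(\omega(\Gamma),n+1)$. The best bound on the order of a diagonal certificate is the largest chromatic number of an induced subgraph of $\Gamma$ with at most $n+1$ vertices.

*Proof.* The sets $\{h_i<0\}$ are convex. By Helly's theorem, an inconsistent system has an inconsistent subsystem of at most $n+1$ functions. Applied to $H$ and to $H-\mathbf 1$, this gives both upper bounds.

For the lower bounds, use the examples of Theorems 4 and 1 on the relevant induced subgraph, with idle variables if necessary. In the second case set the remaining functions equal to $-1$. The coloring argument for that subgraph is unchanged. q.e.d.

We can now answer the question from which we started.

**Corollary 2.** Let $1\le k<m$. In Slater's theorem keep 1° and 2°, and replace 3° by the assumption that $(-f,g)$ is a $\Gamma$-system. The theorem remains true if and only if $\Gamma$ has no edges. The same holds if the functions are required to be $C^\infty$.

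*Proof.* If $\Gamma$ has no edges, 1° and Theorem 3 give a probability vector $(u,v)$ with $\sum u_if_i\le\sum v_jg_j$. By 2° we have $v\ne0$, and we can normalize.

If $\Gamma$ has an edge, the system of Theorem 1 satisfies 1° by (i), and 2° by (ii) with $i=m$. By (iii) it has no certificate of order 1. q.e.d.

Three examples show the range of what can happen.

(1) *Constraints compared only with objectives.* Assume 3° for each pair $(f_i,g_j)$ and for no other pair. This is the pairwise form of the hypothesis that Slater would have preferred. Here $\Gamma$ consists of two disjoint cliques, and all four invariants equal $\max(k,m-k)$. With one objective and $k$ constraints, $k$ multiplier vectors can be needed, only one fewer than the trivial number. Matrices do no better.

(2) *Matrices can be exponentially smaller.* Let $d$ be a large power of 2. Let $V=\{\pm1\}^d$, so that $m=2^d$, and exempt the orthogonal pairs. A Hadamard matrix gives a clique of size $d$, so $\omega=\operatorname{mr}=\xi=d$.

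Frankl and Rödl [1] proved that there is an absolute $\varepsilon>0$ such that, for large $d$ divisible by 4, a subset of $\{\pm1\}^d$ with no orthogonal pair has at most $(2-\varepsilon)^d$ members. Hence $\chi\ge m^c$ for an absolute $c>0$. The worst case needs matrices of order exactly $\log_2m$, but at least $m^c$ multiplier vectors. Buhrman, Cleve and Wigderson [1] used this graph in a similar way to separate quantum from classical communication.

(3) *Half of the pairs exempted at random.* Exempt each pair independently with probability $\frac12$. With probability tending to 1, the clique number is $(2+o(1))\log_2m$, as is well known. Also with probability tending to 1, $\operatorname{mr}(\Gamma)\ge m/(80\log_2m)$, by Theorem 1.2 of Alon and others [1]. For non-negative systems, one multiplier vector then gives the minimax value within a logarithmic factor. An exact certificate of inconsistency can need order $m/(80\log_2m)$, even when matrices are allowed.
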